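# Optimal Calendars for Variable Games on Mean-Field Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the game played on a network changes exogenously, first-order weak-selection theory sees only the mean game. We determine how much more can be gained from timing. We consider death–birth updating with finitely many two-player or local multiplayer games, on bounded-degree networks where random walks mix before they meet. The fraction of time given to each game is prescribed, and at every frequency of cooperators some game is assumed to favor them. Let the population size $N$, and then the scaled selection intensity $N\omega$, tend to infinity. We prove that the best trade-off between the fixation probabilities of cooperators and defectors, over all stationary population-wide environments, is an explicit concave envelope, and that periodic calendars approach it. On random regular graphs a calendar can reverse the prediction of the mean game. On large expanders with weak selection and a mutation rate that is a small multiple of $\omega$, a second envelope gives the best long-run frequency of cooperation. There, a calendar that never observes the population does asymptotically as well as any controller that chooses a common game from the full history. For donation games we also find the optimal fixation probability at every fixed $N\omega$.

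## I. Introduction

Cooperation is costly to those who provide it, and population structure is one of the main explanations of its persistence [1]–[3]. Its costs and benefits are rarely constant. They respond to behavior [4], [5], and they also follow seasons and markets that the players do not control.

Pi *et al.* [6] modeled the second kind of change as a variable game, in which game $G_i$ is played for a fraction $\pi_i$ of the time. Using pair approximation on regular networks, they obtained conditions for cooperation that involve only the mean game. They also asked which game environment is best for cooperation, and solved two versions of this problem for two games. Their solutions are feedback rules, which can require the current frequency of cooperators. Zhang *et al.* [7] gave a first-order analysis of game transitions on arbitrary networks.

However, a distribution specifies neither the order of the games nor their durations. These are known to matter beyond first order, both from lattice simulations [8] and from well-mixed models with given forms of fluctuation [9]–[12]. Those studies evaluate environments and do not optimize over them. To our knowledge, the basic design question has remained open: *given the games and the time available for each, what is the most that an exogenous environment can do for cooperation?*

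We answer this question on mean-field networks, which include bounded-degree expanders and periodic lattices of dimension at least two. Degrees may be unequal, and no pair approximation is used. The main contributions are as follows.

- We bound the fixation advantage of cooperation by a concave envelope, in the limit $N\to\infty$ followed by $N\omega\to\infty$. Periodic calendars approach the bound if some game favors cooperators at each frequency (Thm. 3). For two-player games the optimum has an explicit formula, whatever the number of games.
- Under the same condition on the games, we find the optimal long-run frequency of cooperation on expanders with weak selection and small mutation. Observing the population before choosing its common game gives no asymptotic advantage (Thm. 4).
- We prove a diffusion approximation that is uniform over environments (Thm. 1). It yields the optimum for donation games at every fixed $N\omega$ (Thm. 2).

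Several ideas come from earlier work. Diffusion and deterministic limits for voter models and fixed games on graphs appear in [13]–[15]. Concave envelopes over splittings of a distribution are familiar from information design [16]. We treat a fixation probability as a distribution function, as in Siegmund duality [17], and use occupation measures as in long-run optimal control [18]. Our comparison with the slowest environment follows an idea from queueing theory [19].

Section II presents the model and its diffusion limit. Section III solves the two design problems, Section IV applies the solutions to regular networks, and Section V concludes. All proofs are in the Supplementary Material.

## II. Evolutionary Dynamics Under Game Calendars

### A. Game Model and Strategy Update

The population occupies a connected simple graph with $N$ nodes and degrees $k_x\le\Delta$. Write $\xi_x=1$ if $x$ cooperates and $\xi_x=0$ otherwise. Put
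$$\mu_x=\frac{k_x}{\sum_yk_y},\qquad p(\xi)=\sum_x\mu_x\xi_x,\qquad q(p)=p(1-p).$$

In game $G_i$, $1\le i\le n$, individual $x$ receives a payoff $F_{i,x}(\xi)$. Payoffs are bounded and depend only on strategies within a fixed distance of $x$. The bound, the distance and $\Delta$ do not depend on $N$. This covers public goods games in neighborhoods, and payoffs accumulated along edges from the matrices
$$\begin{pmatrix}1&-Dr_i\\1+Dg_i&0\end{pmatrix}.\tag{1}$$
Each individual dies at rate one. Its neighbors compete for the site in proportion to their fitness $1-\omega+\omega F$. We write $w=N\omega$.

Fix a distribution $\pi$ with all $\pi_i>0$. An *environment with distribution $\pi$* is an exogenous, stationary, piecewise constant process $i(t)$, $t\in\mathbb R$, with one-time law $\pi$. The whole population plays $G_{i(t)}$ at time $t$, and $\nu(t)$ denotes the unit vector $e_{i(t)}$. A *calendar* is a periodic environment with uniformly random phase.

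For two-player games on an edge-transitive graph, we also admit every exogenous, jointly stationary assignment of games to edges in which each edge has law $\pi$. In that case $\nu_i(t)$ is the fraction of edges playing $G_i$. This includes independently switching edges.

Let $\mathcal E(\pi)$ be the set of these environments. The fixation probability $\rho_C$ ($\rho_D$) refers to one cooperator (defector) placed at a uniformly chosen node at time zero, and is averaged over the environment.

### B. Networks and Selection Functions

Let $P_t$ be the kernel of the rate-one simple random walk, and let $\tau$ be the meeting time of two independent walks. A sequence of graphs is *mean-field* if there are times $T=T_N\ge1$ such that
$$\epsilon_N=\max_{x,y}\Big|\frac{P_T(x,y)}{\mu_y}-1\Big|\to0,\qquad \delta_N=\max_x\mathbb P_{x,\mu}(\tau\le T)\to0.\tag{2}$$
In the second expression one walk starts at $x$ and the other from $\mu$.

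Counting the expected time that the walks spend together gives $\delta_N=O(T/N)$. Thus (2) holds for expanders, with $T$ of order $\log N$, and for tori of dimension at least three. On the periodic square lattice the same count gives $\delta_N=O(T/(N\log N))$ for $T=N\sqrt{\log N}$, so (2) holds there too.

Let $\bar\xi_x$ be the mean strategy of the neighbors of $x$, and define
$$\sigma(\xi)=\frac12\sum_x\mu_x^2|\xi_x-\bar\xi_x|,\qquad h_i(\xi)=\frac1N\sum_x\frac{\mu_x}{k_x}\sum_{y\sim x}F_{i,y}(\xi)(\xi_y-\bar\xi_x).$$
To leading order, $p(\xi)$ has variance rate $2\sigma$ and drift $wh_i$. Let $\langle\cdot\rangle_p$ denote expectation after running the neutral process for time $2T$ from independent Bernoulli($p$) strategies. Define the rate $\kappa$ and the *selection function* $g_i^N$ by
$$\langle\sigma\rangle_p=\kappa q(p),\qquad \langle h_i\rangle_p=\kappa q(p)g_i^N(p).\tag{3}$$

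The $g_i^N$ are uniformly bounded polynomials of bounded degree. They are affine for two-player games and constant for donation games. We assume that $g_i^N\to g_i$, which always holds along a subsequence. For a distribution $\nu$ over games, write $g_\nu=\sum_i\nu_ig_i$.

### C. Evolutionary Dynamics of Cooperation

**Theorem 1.** *Consider mean-field networks and fix $w>0$. Given the environment, let $\varphi(t,p)$ be the fixation probability, from $p$ at time $t$, of the diffusion with generator*
$$q(p)\big[\partial_p^2+w\,g_{\nu(t/\kappa)}(p)\,\partial_p\big].$$
*Then, uniformly over $\mathcal E(\pi)$ as $N\to\infty$,*
$$N\rho_C=\mathbb E\,\partial_p\varphi(0,0)+o(1),\qquad N\rho_D=\mathbb E\,\partial_p\varphi(0,1)+o(1).$$

*Remark 1.* See Section S-I for the proof. Uniformity is what allows us to optimize, since the environment may depend on $N$ and may switch arbitrarily fast.

**Theorem 2.** *Consider mean-field networks and fix $w>0$. Uniformly over $\mathcal E(\pi)$,*
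$$\sum_i\pi_i\min_{[0,1]} g_i-o(1)\le\frac{\rho_C-\rho_D}{\omega}\le\sum_i\pi_i\max_{[0,1]} g_i+o(1).\tag{4}$$
*If every $g_i$ is constant, as for donation games, then*
$$\lim_{N\to\infty}\sup_{\mathcal E(\pi)}N\rho_C=\sum_i\pi_iK(wg_i),\qquad K(s)=\frac{s}{1-e^{-s}},\quad K(0)=1.\tag{5}$$
*This value is approached by cycling through the games slowly.*

*Remark 2.* See Section S-II for the proof. The function $K$ is Kimura's formula [20]. For donation games the two bounds in (4) coincide, so timing cannot change $\rho_C-\rho_D$ to leading order. Changing it requires frequency dependence.

## III. Optimal Game Calendar

A calendar can be divided into *seasons*. Season $j$ occupies a fraction $\theta_j$ of the period and cycles rapidly through the games in proportions $\nu_j$. The time budget requires $\sum_j\theta_j\nu_j=\pi$. For a bounded function $U$ of distributions, its concave envelope is
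$$\operatorname{cav}U(\pi)=\sup\Big\{\sum_j\theta_jU(\nu_j):\ \theta_j\ge0,\ \sum_j\theta_j\nu_j=\pi\Big\},$$
where the sums are finite. Our constructions use the condition
$$\max_i g_i(p)>0\quad\text{for every }p\in[0,1].\tag{R}$$
It says that at each frequency some available game pushes cooperation upward. That game may have an arbitrarily small share of the budget.

### A. Maximizing the Fixation Advantage of Cooperators

Assign two numbers to a season with proportions $\nu$:
$$\alpha(\nu)=\max\{g_\nu(0),0\},\qquad \beta(\nu)=\begin{cases}-g_\nu(1),&\text{if }g_\nu<0\text{ on all of }[0,1],\\0,&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Consider mean-field networks and games satisfying* (R). *For every $\lambda\ge0$,*
$$\lim_{w\to\infty}\lim_{N\to\infty}\sup_{\mathcal E(\pi)}\frac{\rho_C-\lambda\rho_D}{\omega}=\operatorname{cav}(\alpha-\lambda\beta)(\pi).\tag{6}$$
*The supremum may be restricted to calendars. Without* (R), *the right side still bounds the upper limit in $w$. For two-player games, the right side equals*
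$$\inf_{x\ge1,\ 0\le y\le\lambda}\ \sum_i\pi_i\max\{x\,g_i(0),\ y\,g_i(1)\}.\tag{7}$$

*Remark 3.* See Section S-III for the proof. The calendars that we construct end each season with a short *sweep*, a sequence of games that carries any established group of cooperators to fixation. Cooperators therefore need only establish themselves, which explains $\alpha$. Defectors must cross the whole frequency interval before the sweep. A single frequency at which they are stopped defeats them, which explains $\beta$. The theorem shows that no environment, periodic or random, does better.

With $\lambda=1$ we obtain a criterion for large $w$ and $N$. If (6) is positive, some calendar gives $\rho_C>\rho_D$. If it is negative, no environment does. With $\lambda=0$ the value is $\sum_i\pi_i\max\{g_i(0),0\}>0$, so under (R) some calendar always gives $\rho_C>1/N$.

### B. Maximizing the Long-Run Frequency of Cooperators

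Now suppose that the graphs are expanders, so that the walk has spectral gap at least $\gamma>0$, and take $T$ of order $\log N$. Let each individual also switch strategy by mutation at rate $m\omega N\kappa$. Here $N\kappa$ is bounded above and below, so $m$ measures mutation relative to selection.

A *feedback policy* chooses the common game from the entire past of the configuration, possibly at random. It has distribution $\pi$ if its expected time fractions converge to $\pi$. Define
$$z(\nu)=\max\big(\{0\}\cup\{p\in[0,1]:g_\nu(p)\ge0\}\big),\qquad \bar p_H=\frac1H\,\mathbb E\int_0^Hp(\xi_t)\,dt.$$

**Theorem 4.** *Consider bounded-degree expanders, with $\omega\to0$ and $N\omega\to\infty$. For every $\varepsilon>0$ there is $m_0>0$ such that the following hold for each fixed $m\in(0,m_0)$, all large $N$ and all initial states.*

1. *Every feedback policy with distribution $\pi$ satisfies $\limsup_{H\to\infty}\bar p_H\le\operatorname{cav}z(\pi)+\varepsilon$.*
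2. *Under* (R), *some calendar with distribution $\pi$ satisfies $\liminf_{H\to\infty}\bar p_H\ge\operatorname{cav}z(\pi)-\varepsilon$.*

*Remark 4.* See Section S-IV for the proof. The selection intensity may tend to zero arbitrarily slowly. The theorem connects the exogenous model of [6] with feedback control. For this objective, a timetable fixed in advance is asymptotically optimal among all feedback policies with the same budget.

## IV. Results on Regular Networks

**Proposition 1.** *On $k$-regular mean-field networks, along a subsequence, the game* (1) *has*
$$g(p)=1-\frac{k-1}{2}(Dr+Dg)+\chi\,(Dr-Dg)\Big(p-\frac12\Big),\tag{8}$$
*where $\chi\in[0,k]$ depends only on the networks. A donation game with benefit $b$ and cost $c$ has $g=b-kc$. We have $\chi>0$ on typical random regular graphs with $k\ge3$ and on tori of dimension at least three. On the periodic square lattice, $\chi=0$.*

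See Section S-V for the proof. The constant term is the known one [2], [14], and the pair approximation in [6] corresponds to $\chi=(k^2-k-2)/k$.

### A. When the Mean-Game Rule Holds

The condition of [6] for $\rho_C>\rho_D$ is $\sum_i\pi_i(Dr_i+Dg_i)<2/(k-1)$. On the square lattice, (4) and (8) show that this is the threshold for every environment in $\mathcal E(\pi)$, at fixed $w$ as $N\to\infty$.

### B. When a Calendar Reverses It

Suppose $\chi>0$, and choose two games with
$$g_1(p)=\chi\eta\,(3/4-p),\qquad g_2(p)=\chi\eta\,(p-2/3).$$
For small $\eta>0$, all four dilemma strengths are close to $1/(k-1)$, so both games are prisoner's dilemmas. In the fixed mean game,
$$\rho_C/\rho_D\to\exp\big[w\chi\eta(5\pi_1-2)/12\big],$$
which is exponentially small in $w$ when $\pi_1<2/5$.

However, (R) holds, and (7) equals $3\chi\eta\pi_1/4>0$ for every $\lambda$. Hence, for *every* $\pi_1\in(0,1)$ and every $\lambda$, a calendar with the same distribution gives $\rho_C>\lambda\rho_D$ once $w$, and then $N$, are large.

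### C. Long-Run Cooperation Below the Threshold

On a regular expander, take two donation games with common cost $c$ and benefits $b_1>kc>b_2$. Then
$$\operatorname{cav}z(\pi)=\min\Big\{1,\ \pi_1\frac{b_1-b_2}{kc-b_2}\Big\}.$$
For $k=4$, $c=1$, $b_1=8$, $b_2=2$ and $\pi_1=0.3$, the mean benefit is $3.8<kc$. In the limit of Thm. 4, the fixed mean game sustains no cooperation. The best calendars sustain $90\%$, and no feedback policy sustains more.

## V. Conclusions and Discussions

On mean-field networks, the game distribution acts as a budget, and the outcome depends on how the budget is spent. Under (R), and in the stated limits, two concave envelopes give the best fixation advantage and, on expanders, the best long-run frequency of cooperation. Both are approached by finitely many seasons separated by short sweeps.

Several questions remain. Thm. 3 takes $N\to\infty$ before $w\to\infty$, and we have not proved it at fixed $\omega$. Without (R), Thms. 3 and 4 give only upper bounds. We do not treat unbounded degrees, networks that violate (2), or controllers that react to strategies edge by edge, as in [5].

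# Supplementary Material

Constants $C,c>0$ may depend on the games, $\pi$, $\Delta$ and $\gamma$, and in Section S-I also on $w$. They do not depend on $N$, the environment or the integer $L$ below. Primes on functions denote derivatives in $p$.

## S-I. Proof of Theorem 1

### A. The Diffusion

**Lemma 1.** *Let $v(t,p)$ be measurable in $t$ and a polynomial in $p$ of degree at most $d$, with $|v|\le M$ on $\mathbb R\times[0,1]$. Let $\varphi(t,p)$ be the probability that the diffusion with generator $q(\partial_p^2+v\partial_p)$, started from $p$ at time $t$, converges to $1$. Constants here depend only on $M$, $d$ and the order of differentiation.*

*(a) Every $p$-derivative of $\varphi$ is bounded and Lipschitz in $t$, and for almost every $t$,*
$$\partial_t\varphi+q(\varphi''+v\varphi')=0,\qquad\varphi(t,0)=0,\quad\varphi(t,1)=1.\tag{9}$$

*(b) The function $\varphi$ is nondecreasing in $p$ and in $v$.*

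*(c) For two such coefficients $v$ and $\tilde v$,*
$$|\varphi-\tilde\varphi|(t,p)\le Cq(p)\int_t^\infty e^{-c(r-t)}\|v(r,\cdot)-\tilde v(r,\cdot)\|_\infty\,dr.$$

*(d) If $v_j\to v$ weakly in $t$, with common $M$ and $d$, then $\varphi_j\to\varphi$ together with all $p$-derivatives.*

*Proof.* Let $V(p)=e^{a/4}-e^{a(p-1/2)^2}$ with $a=1+M^2$. Then
$$cq\le V\le Cq,\qquad V''+M|V'|\le-1.\tag{10}$$
Hence $\mathbb Eq(p_r)\le Ce^{-c(r-t)}q(p)$, and $p_r$ converges to $0$ or $1$.

First let $v$ be piecewise constant in time, and put $\varphi_H(t,p)=\mathbb E_{t,p}\,p_H$. Wright–Fisher semigroups with such polynomial drifts preserve smooth functions on $[0,1]$ [21], so $\varphi_H$ is smooth in $p$. With $f=qv$, the derivatives $u_j=\partial_p^j\varphi_H$ satisfy
$$-\partial_tu_j=qu_j''+(jq'+f)u_j'-j(j-1-f')u_j+\sum_{l<j}O(1)\,u_l.$$
At a maximum of $u_j$, the sum of the first two terms on the right is nonpositive. This includes the endpoints, where $q=f=0$ and $jq'$ points inward. The same holds for $-u_j$.

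Take $j\ge\|f'\|_\infty+2$. Interpolation gives $\|u_l\|_\infty\le\varepsilon\|u_j\|_\infty+C_\varepsilon$ for $l<j$, because $0\le\varphi_H\le1$. The maximum principle therefore bounds $u_j$, and hence all lower derivatives, independently of $H$. The equation gives the Lipschitz bounds in $t$.

Let $H\to\infty$, and approximate a measurable $v$ by piecewise constant ones. Compactness gives a solution of (9) with the same bounds. Itô's formula identifies any such solution with $\varphi$. This proves (a), and the same compactness argument proves (d). Part (b) is the comparison theorem for one-dimensional diffusions. Finally, Itô's formula gives $\varphi-\tilde\varphi=\mathbb E\int_t^\infty q\,(v-\tilde v)\tilde\varphi'\,dr$, which implies (c). ∎

### B. Local Equilibrium

Let $D(\xi)$ be $N^{-2}$ times the number of edges whose endpoints disagree. Call $f=N^{-2}\sum_xf_x$ *local* if the $f_x$ are uniformly bounded, depend only on a ball of fixed radius around $x$, and vanish when $\xi$ is constant on that ball. Then $|f|\le CD$. The functions $D$, $\sigma$ and $h_i$ are local, and $cD\le\sigma\le CD$. In particular, (3) gives $|g_i^N|\le C$.

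Write $\mathbb E^0$ for expectation under the neutral process. This is the voter model, whose ancestral lineages are coalescing random walks. Put
$$\kappa(t)=\sum_x\frac{\mu_x^2}{k_x}\sum_{y\sim x}\mathbb P_{x,y}(\tau>t),\qquad\text{so that }\kappa=\kappa(2T).$$

**Lemma 2.** *(a) We have $\kappa T\to0$, $\kappa(T)\le C\kappa$, and*
$$N\kappa\ge c\Big/\max_x\int_0^TP_{2t}(x,x)\,dt.\tag{11}$$

*(b) Fix $L\ge6$. Uniformly in $\xi$, in $t\in[3T,LT]$ and in local $f$ with given bounds,*
$$\mathbb E^0_\xi f(\xi_t)=\langle f\rangle_p+o(\kappa q(p)),\qquad p=p(\xi).$$

*Proof.* (a) Start both walks from $\mu$. From Bernoulli($p$) strategies, $\mathbb E^0q(p(\xi_t))=q(p)\mathbb P(\tau>t)$. Differentiating shows that $\tau$ has the nonincreasing density $2\kappa(t)$ on $t>0$. Hence
$$2T\kappa(T)\le\mathbb P(\tau\le T)\le\delta_N.$$
In each window of length $2T$, the walks mix and then meet with probability at least $(1-\epsilon_N)^2\mathbb P(\tau\le T)$. Therefore $\mathbb E\tau\le CT/\mathbb P(\tau\le T)$.

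Mixing during $[2T,3T]$ also gives $\kappa(3T+t)\le(1+\epsilon_N)^2\kappa\,\mathbb P(\tau>t)$. Integrating in $t$ yields $1-3\delta_N\le C\kappa\,\mathbb E\tau$. Thus
$$\kappa\ge c\,\mathbb P(\tau\le T)/T\ge c\,\kappa(T).$$
The expected time spent together before $T$ is at least $T/N$. It is at most $C\,\mathbb P(\tau\le T)\max_x\int_0^TP_{2t}(x,x)\,dt$. This proves (11).

(b) Let $S$ be the set of nodes holding the strategy of smaller $\mu$-mass, so that $\mu(S)\le2q(p)$. For a bounded number of independent stationary walks run for time at most $LT$, time reversal and (2) give
$$\mathbb P(\text{two walks meet, and some walk ends in }S)\le CL\delta_Nq(p).\tag{12}$$

Trace the lineages backward from the ball around $x$. Let $E_x$ be the event that at least two are distinct at time $T$. Outside $E_x$, the term $f_x$ vanishes. Since the ball is connected, part (a) gives $\sum_x\mathbb P(E_x)\le CN^2\kappa$.

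From time $T$, attach an independent walk to each surviving lineage, and let merged lineages follow the walk of lower index. Compare this system with one in which merging stops at time $2T$. The two values of $f_x$ can differ only if two walks meet in $[2T,t]$ and some walk ends in $S$. By mixing during $[T,2T]$ and (12), this has probability at most $CL\delta_Nq(p)\mathbb P(E_x)$.

In the second system, given the state at $2T$, the endpoints are independent with laws within a factor $1\pm\epsilon_N$ of $\mu$. Nonconstant patterns have probability $O(q(p))$. The mean of $f_x$ is therefore $\langle f_x\rangle_p+O(\epsilon_Nq(p)\mathbb P(E_x))$. Summing over $x$ proves (b). ∎

### C. Selection During One Time Block

Condition on the environment, and let $h_t$ be computed from the payoffs in force at time $t$. Then $\langle h_t\rangle_p=\kappa q\,g^N_{\nu(t)}$. For edge-dependent environments this follows from edge-transitivity.

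Expanding the replacement probabilities shows that the generator of the population satisfies
$$\mathcal L_tU(p(\xi))=\sigma U''+wh_tU'+O(\|U\|_{C^3}D/N).\tag{13}$$
Choose $M$ with $w|h_t|\le M\sigma$, and apply (13) to the function $V$ in (10). For large $N$ we get $\mathcal L_tV\le-cD$, and so
$$\mathbb E_\xi\int_0^\infty D(\xi_t)\,dt\le Cq(p(\xi)).\tag{14}$$
In particular, absorption is certain.

Consider a block $[0,LT]$, with its origin at any time, that starts at frequency $p$. Let $Q=\int_0^{LT}D(\xi_t)\,dt$.

**Lemma 3.** *For fixed $L\ge6$, uniformly in the starting time and state,*
$$cLT\kappa q(p)\le\mathbb EQ\le o(1)q(p),\qquad\mathbb EQ^2=o(\mathbb EQ).$$
*Moreover, $\mathbb EX=\mathbb E^0X+o(\mathbb EQ)$ for every functional $X$ of the block with $|X|\le CQ$.*

*Proof.* Lemma 2(b), applied to $\sigma$, gives $\mathbb E^0Q\ge cLT\kappa q(p)$. Under neutrality $p(\xi_t)$ is a martingale. Tracing two lineages and using (12) gives
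$$\mathbb E^0Q\le C\operatorname{Var}^0p(\xi_{LT})\le CL\delta_Nq(p).$$

Let $Q^*$ be the supremum of the mean of $Q$ over all starts and both laws. It is bounded by (14). The Markov property gives $\mathbb EQ^2\le2Q^*\mathbb EQ$, and likewise for $\mathbb E^0$.

Selection multiplies each flip rate by $1+O(\omega)$. The relative entropy of the neutral law on the block, with respect to the selected law, is therefore at most $C\omega^2N^2\mathbb E^0Q=Cw^2\mathbb E^0Q$. Relative entropy bounds the squared Hellinger distance, so Cauchy–Schwarz gives
$$|\mathbb EX-\mathbb E^0X|\le C\big[Q^*(\mathbb EQ+\mathbb E^0Q)\,\mathbb E^0Q\big]^{1/2}.$$
Taking $X=Q$ shows first that $Q^*\to0$, and then that $\mathbb EQ=(1+o(1))\mathbb E^0Q$. All claims follow. ∎

### D. Fixation Probability

Let $\varphi$ solve (9) with $v=wg^N_{\nu(t/\kappa)}$, and write $p_t=p(\xi_t)$. By Dynkin's formula, (13) and (14),
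$$\mathbb P_\xi(\text{fixation})-\varphi(0,p_0)=\mathbb E\int_0^\infty R_t\,dt+O(q(p_0)/N),$$
where
$$R_t=\sigma\varphi''+wh_t\varphi'-\kappa q(\varphi''+v\varphi').$$
Here $\varphi$, $v$ and $q$ are evaluated at time $\kappa t$ and frequency $p_t$.

Within a block, replace $p_t$ in $R_t$ by its value $p$ at the start of the block. By Doob's inequality and Lemma 3, the error in the first two terms is at most
$$C\,\mathbb E\big[Q\sup_t|p_t-p|\big]\le C(\mathbb EQ^2)^{1/2}(\mathbb EQ+\mathbb EQ^2)^{1/2}=o(\mathbb EQ).$$
By (13), the error in the expectation of the last term is at most $C\kappa LT\,\mathbb EQ=o(\mathbb EQ)$.

Lemma 3 now lets us pass to the neutral law. By Lemma 2(b) and (3), the terms then cancel on $[3T,LT]$ up to $o(\kappa LTq(p))=o(\mathbb EQ)$. On $[0,3T]$ we use $\kappa Tq(p)\le C\,\mathbb EQ/L$. Altogether,
$$\Big|\mathbb E\int_0^{LT}R_t\,dt\Big|\le C\,\mathbb E\int_0^{3T}D\,dt+\Big(\frac CL+o(1)\Big)\mathbb EQ.\tag{15}$$

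Tile $[jT,\infty)$ by blocks, where $0\le j<L$. The initial interval $[0,jT]$ contributes $o(q(p_0))$ by Lemma 3. A given time lies in the first $3T$ units of a block for at most three values of $j$. Sum (15) over blocks, average over $j$ and use (14). This gives
$$|\mathbb P_\xi(\text{fixation})-\varphi(0,p_0)|\le(C/L+o(1))\,q(p_0).$$
Let $N\to\infty$ and then $L\to\infty$. A single cooperator at $x$ has $p_0=\mu_x=O(1/N)$. Summing over $x$ and using $\sum_x\mu_x=1$ gives the formula for $N\rho_C$. The formula for $N\rho_D$ follows in the same way. Lemma 1(c) replaces $g_i^N$ by $g_i$, uniformly in the environment. ∎

## S-II. Proof of Theorem 2

In this section and the next, time is diffusion time and $v=wg_{\nu(t)}$. Write
$$\psi=\varphi',\qquad A=\mathbb E\psi(0,0),\qquad B=\mathbb E\psi(0,1).$$
By Thm. 1 it suffices to study $A$ and $B$. By Lemma 1, $\psi(t,\cdot)$ is a probability density on $[0,1]$.

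### A. A Balance Identity

For $\zeta\in C^1[0,1]$, put $\Lambda_\zeta(t)=\int_0^1\zeta\,(\varphi-p)/q\,dp$. This function is bounded and Lipschitz. Equation (9) and integration by parts give
$$\frac{d\Lambda_\zeta}{dt}=\zeta(0)\psi(t,0)-\zeta(1)\psi(t,1)-\int_0^1(w\zeta g_{\nu(t)}-\zeta')\psi\,dp.\tag{16}$$
Since $\Lambda_\zeta$ is stationary, its derivative has mean zero. Therefore
$$\zeta(0)A-\zeta(1)B=\mathbb E\int_0^1(w\zeta g_{\nu(0)}-\zeta')\,\psi(0,p)\,dp.\tag{17}$$
Taking $\zeta=1$ proves (4).

### B. Constant Selection Functions

Now $v=s(t)$ does not depend on $p$. Let $\hat\varphi$ solve (9) with coefficient $-s(-t)$, and put $\bar\varphi(t,p)=1-\hat\varphi(-t,p)$. Then
$$\partial_t\bar\varphi=q(\bar\varphi''-s\bar\varphi'),\qquad\bar\varphi(t,0)=1,\quad\bar\varphi(t,1)=0.$$
The function $\bar\varphi$ is nonincreasing in $p$ and nondecreasing in $s$.

Let $\tilde s$ be a second coefficient, jointly stationary with $s$, with solution $\tilde\varphi$ and density $\tilde\psi$. Integration by parts gives
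$$\frac d{dt}\int_0^1\frac{\bar\varphi(\tilde\varphi-\varphi)}q\,dp=\tilde\psi(t,0)-\psi(t,0)-(\tilde s-s)J_t,$$
where
$$J_t=\int_0^1\bar\varphi\,\tilde\psi\,dp=\int_0^1\tilde\varphi\,(-\bar\varphi')\,dp.$$
Thus $A[\tilde s]-A[s]=\mathbb E[(\tilde s(0)-s(0))J_0]$. The two expressions for $J_t$ show that it is nondecreasing in both coefficients. For constant coefficients, $A[s]=K(s)$, so $J$ is the divided difference of $K$.

Let $s_1<\dots<s_r$ be the possible values of $s(t)$, and set $s^{(l)}=\min\{s,s_l\}$. Comparing $J_0$ with its value at the constants $s_l$ and $s_{l+1}$ gives
$$A[s^{(l+1)}]-A[s^{(l)}]\le\mathbb P(s(0)\ge s_{l+1})\,[K(s_{l+1})-K(s_l)].$$
Summing over $l$ and using the convexity of $K$ yields
$$A\le\mathbb EK(s(0))\le\sum_i\pi_iK(wg_i).$$
Conversely, play the games in turn, with $G_i$ lasting $\pi_iH$. By Lemma 1(c), $A\to\sum_i\pi_iK(wg_i)$ as $H\to\infty$. ∎

## S-III. Proof of Theorem 3

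By Lemma 1(d), any stationary mixture process $\nu(t)$ can be approximated by an environment that cycles rapidly through the games with the same time fractions. Together with Thm. 1, this shows that the inner limit in (6) exists. It equals $\sup(A-\lambda B)/w$ over stationary processes $\nu(t)$ with mean $\pi$.

### A. Upper Bound

Take any sequence of such processes with $w\to\infty$. Define probability measures on $\{1,\dots,n\}\times[0,1]$ by
$$\mathcal M_w(i,dp)=\mathbb E[\nu_i(0)\psi(0,p)]\,dp.$$
Their first marginal is $\pi$. Pass to a subsequence along which they converge weakly. In the limit, let $\mathcal M(dp)$ be the second marginal and $\nu_p$ the conditional law of $i$ given $p$. Then $\int\nu_p\,\mathcal M(dp)=\pi$.

Divide (17) by $w$. The choices $\zeta=1-p$ and $\zeta=p$ show that $A/w$ and $B/w$ converge, say to $\hat A\ge0$ and $\hat B\ge0$. General $\zeta$ then gives an identity of signed measures,
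$$g_{\nu_p}(p)\,\mathcal M(dp)=\hat A\,\delta_0-\hat B\,\delta_1,\tag{18}$$
where $\delta_0$ and $\delta_1$ are point masses. We draw three conclusions.

- At $p=0$, we have $\hat A=\mathcal M(\{0\})\,g_{\nu_0}(0)\le\int\alpha(\nu_p)\,d\mathcal M$.
- For almost every $p<1$, we have $g_{\nu_p}(p)\ge0$, and hence $\beta(\nu_p)=0$.
- At $p=1$, we have $0\le\hat B=-\mathcal M(\{1\})\,g_{\nu_1}(1)$, and hence $\hat B\ge\mathcal M(\{1\})\beta(\nu_1)$.

It follows that
$$\hat A-\lambda\hat B\le\int(\alpha-\lambda\beta)(\nu_p)\,\mathcal M(dp)\le\operatorname{cav}(\alpha-\lambda\beta)(\pi).$$
The last step holds because the mean of a bounded random vector is a finite convex combination of its values. Condition (R) was not used.

### B. Construction of the Calendar

By (R) and compactness, there are points $0=y_0<\dots<y_r=1$ and games $i_1,\dots,i_r$ with $g_{i_l}>0$ on $[y_{l-1},y_l]$. A *sweep* plays these games in this order, each for a positive time.

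Fix a splitting $\pi=\sum_j\theta_j\nu_j$ and a small $\varepsilon>0$. For each $j$, choose a game $i$ with $g_i(z(\nu_j))>0$, and put $\tilde\nu_j=(1-\varepsilon)\nu_j+\varepsilon e_i$. Then
$$\max_{[0,1]}g_{\nu_j}\ge0\quad\Longrightarrow\quad g_{\tilde\nu_j}(z(\nu_j))>0.\tag{19}$$
Let $C_0=1+1/\min_i\pi_i$. Season $j$ uses the mixture $\tilde\nu_j$ for a fraction $(1-C_0\varepsilon)\theta_j$ of the period. The seasons use at most $(1-\varepsilon)\pi_i$ of game $i$, so some of every game remains.

Use part of the remainder for a sweep after each season, and play the rest at the end of the period. The time fractions are exactly $\pi$, and the fraction outside the seasons is $C_0\varepsilon$. In this section the period is $1$.

### C. Lower Bound

**Lemma 4.** *Let $g$ be a polynomial that is positive on $[a,b]$, where $0<a<b\le1$. Start the diffusion with $v=wg$ at a fixed $p>a$, and fix $t\in(0,1]$. As $w\to\infty$, $\mathbb P(p_t>b-\eta)\to1$ for every $\eta>0$. If $b=1$, then $\mathbb P(p_t=1)\to1$.*

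*Proof.* Given $a\le a_1<a_2\le b$, choose a smooth nonincreasing $U$ on $\mathbb R$ that equals $1$ below $a_1$ and $0$ above $a_2$. Then
$$q(U''+wgU')\le(U''-cw|U'|)^+.$$
Since $U''=0$ wherever $U'=0$, the right side tends to zero uniformly by Dini's theorem. So the probability of descending from $a_2$ to $a_1$ within unit time tends to zero.

On $[a,b)$, the generator applied to $\sqrt{1-p}$ equals
$$-p\Big[\frac1{4\sqrt{1-p}}+\frac{wg\sqrt{1-p}}2\Big]\le-c\sqrt w.$$
The mean exit time from $(a,b)$ is therefore $O(w^{-1/2})$. By the first estimate, with probability tending to one the process exits at $b$, and it stays above $b-\eta$ once it is at or above $b$. The state $1$ is absorbing. ∎

Each $g_{i_l}$ is positive on a neighborhood of $[y_{l-1},y_l]$. Repeated use of Lemma 4 shows that a sweep takes any fixed $p>0$ to $1$ with probability tending to one. Now consider a season $I$ with selection function $g$. If $p\in(0,1)$ and $g(p)>0$, Lemma 4 keeps the process away from zero at the start of the next sweep. Hence
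$$g(p)>0\quad\Longrightarrow\quad\varphi(t,p)\to1\quad\text{for all }t\in I.\tag{20}$$

We convert (20) into information about single mutants. Comparison with the constant coefficients $\pm w\max_i\|g_i\|_\infty$ gives $\varphi\le Cwp$ and $1-\varphi\le Cw(1-p)$. Thus $\psi(t,1)\le Cw$ and $|\varphi-p|\le\min\{1,Cwq\}$. The latter bound gives $\Lambda_\zeta=O(\log w)$. Integrating (16) over $I$, we obtain
$$\frac1w\int_I\big[\zeta(0)\psi(t,0)-\zeta(1)\psi(t,1)\big]dt=\int_I\int_0^1\zeta g\psi\,dp\,dt+o(1).\tag{21}$$

*Cooperators.* If $g(0)>0$, then (20) holds for all small $p$, so $\psi(t,\cdot)$ converges to the point mass at $0$. With $\zeta=1-p$, equation (21) gives $w^{-1}\int_I\psi(t,0)\,dt\to|I|g(0)$. All other times contribute nonnegative amounts to $A=\int_0^1\psi(t,0)\,dt$. Therefore
$$\liminf_{w\to\infty}A/w\ge\sum_j\theta_j\alpha(\nu_j)-C\varepsilon.$$

*Defectors.* Take $0\le\zeta\le1$, supported near $1$, with $\zeta(1)=1$. If $\max g_{\nu_j}\ge0$, then (19) and (20) show that the mass of $\psi(t,\cdot)$ near $1$ tends to zero during season $j$. By (21), this season contributes $o(1)$ to $B/w$. For any other season, shrinking the support of $\zeta$ in (21) bounds the limiting contribution by $|I|(\beta(\nu_j)+C\varepsilon)$. The time outside the seasons contributes at most $C\varepsilon$. Therefore
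$$\limsup_{w\to\infty}B/w\le\sum_j\theta_j\beta(\nu_j)+C\varepsilon.$$

For each $w$, Lemma 1(d) lets us realize the mixtures by rapid periodic cycling. Since $\varepsilon$ and the splitting were arbitrary, (6) follows.

### D. Two-Player Games

Here each $g_i$ is affine. Extend the notation $g_\nu$ linearly to nonnegative vectors. We claim that the envelope equals
$$\max\big\{g_{u}(0)+\lambda\min\{0,g_{\pi-u}(1)\}:\ 0\le u\le\pi,\ g_u(0)\ge0\big\}.\tag{22}$$
A season with $g_\nu(0)\ge0$ has value $\alpha-\lambda\beta=g_\nu(0)$. A season with $g_\nu(0)<0$ has value $\lambda\min\{0,g_\nu(1)\}$. Merge all seasons of the first kind into $u$. Since $\min\{0,\cdot\}$ is superadditive, the envelope is at most (22). Conversely, the two-season splitting into $u$ and $\pi-u$ has at least the value displayed in (22).

Finally, (22) equals
$$\max_{0\le u\le\pi}\ \inf_{x\ge1,\ 0\le y\le\lambda}\big[x\,g_u(0)+y\,g_{\pi-u}(1)\big].$$
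Exchange the maximum and infimum by the minimax theorem, and maximize in each $u_i$. This gives (7). ∎

## S-IV. Proof of Theorem 4

### A. Deterministic Limit Under Any Policy

On an expander, $P_t(x,y)\le C/N+Ce^{-\gamma t}$. So (11) gives $c\le N\kappa\le C$. Two walks that meet stay together for a unit of time with probability at least $e^{-2}$. Hence, for fixed $t_0$,
$$\mathbb P_{x,y}(\text{together at some time in }[t_0,2T])\le C\int_{t_0}^{2T+1}P_{2t}(x,y)\,dt\le Ce^{-2\gamma t_0}+o(1).\tag{23}$$

We claim that, for local $f$ and uniformly in $\xi$,
$$N\,\mathbb E^0_\xi\big|f(\xi_{2t_0})-\langle f\rangle_{p(\xi)}\big|\le Ce^{-\gamma t_0}+o(1).\tag{24}$$
By (23), we may stop coalescence at time $t_0$ in both $\mathbb E^0_\xi f(\xi_{2t_0})$ and $\langle f\rangle_p$. In the former, a lineage located at $y$ at time $t_0$ then receives an independent strategy with mean $P_{t_0}\xi(y)$. In the latter, the mean is $p$. Averaged over the center of the ball, the law of $y$ is at most $C\mu$. Since $\|P_{t_0}\xi-p\|_{L^2(\mu)}\le e^{-\gamma t_0}$, the two expectations agree to the claimed accuracy.

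The covariance of $f_x$ and $f_y$ is at most a constant times the probability that lineages from the two balls meet. Its average over $x$ and $y$ is $O(\delta_N)$. Thus $Nf(\xi_{2t_0})$ has variance $o(1)$, which proves (24).

Under any policy, each replacement probability is at least $(1-C\omega)/k_x$. For $m\le1$, the process can therefore be coupled to the neutral one using exceptional events of rate $O(\omega)$ per node. A node differs after time $2t_0$ only if its neutral lineage meets such an event, which has probability $O(\omega t_0)$. So (24) holds under every policy, conditionally on any past. Also, $p$ changes by $o(1)$ in mean during that time.

Measure time in units of $1/(w\kappa)$, which is of order $1/\omega$, and put
$$f_\nu(p)=q(p)g_\nu(p)+m(1-2p).$$
The martingale part of $p_t$ has variance $O(1/w)$ per unit time. Apply (24) to every $h_i$ and let $t_0\to\infty$. For each fixed $H$ we obtain, uniformly over policies and initial states,
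$$\mathbb E\sup_{t\le H}\Big|p_t-p_0-\int_0^tf_{\nu(r)}(p_r)\,dr\Big|\to0.\tag{25}$$
The same estimates give $\mathbb E\big[U(p_1)-U(p_0)-\int_0^1U'(p_r)f_{\nu(r)}(p_r)\,dr\big]\to0$ for smooth $U$, with the same uniformity.

### B. Upper Bound for Feedback

Take any sequence of policies with distribution $\pi$. For each, take a limit of the time-averaged law of $(i(t),p_t)$ along horizons that realize $\limsup_H\bar p_H$. Then take a subsequential limit in $N$, and disintegrate it into $\nu_p$ and $\mathcal M(dp)$ as before.

Summing the last estimate of Section S-IV-A over unit time intervals gives $\int U'(p)f_{\nu_p}(p)\,d\mathcal M=0$ for all smooth $U$. Hence $f_{\nu_p}(p)=0$ almost everywhere. This forces $0<p<1$ and
$$p\,g_{\nu_p}(p)=m\,\frac{2p-1}{1-p}\ge-m.$$
Now let $m\to0$. Every limit law of the pair $(\nu,p)$ has $\mathbb E\nu=\pi$ and $p\,g_\nu(p)\ge0$ almost surely. Thus $p\le z(\nu)$, and $\mathbb Ep\le\operatorname{cav}z(\pi)$. This proves part 1.

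### C. A Matching Calendar

Choose a splitting with $\sum_j\theta_jz(\nu_j)\ge\operatorname{cav}z(\pi)-\varepsilon$. Use the calendar of Section S-III-B, now with each sweep placed immediately before its season.

For each $j$ with $z(\nu_j)>\varepsilon$, (19) provides a point $p_j\in(z(\nu_j)-\varepsilon,z(\nu_j))$ with $g_{\tilde\nu_j}(p_j)>0$. Choose $p^*<1$ larger than all these points and larger than $y_{r-1}$. For small $m$, we have $f_{\tilde\nu_j}(p_j)>0$, and the drift of game $i_l$ is positive on $[y_{l-1},\min\{y_l,p^*\}]$. Positivity at $p=0$ comes from mutation.

Fix such an $m$. Under $\dot p=f_{\nu(t)}(p)$, a sweep of some finite duration takes every initial frequency to at least $p^*$. The solution then stays above $p_j$ throughout season $j$. Choose the period long enough for these sweeps to fit into the time outside the seasons. From every initial frequency, the average over a period is then at least $\operatorname{cav}z(\pi)-C\varepsilon$.

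Replace the mixtures by sufficiently rapid cycling. By (25) and Gronwall's inequality, the expected average for the population over each full period is at least $\operatorname{cav}z(\pi)-C\varepsilon$ for large $N$, whatever the state at the start of the period. Rescaling $\varepsilon$ proves part 2. ∎

## S-V. Proof of Proposition 1

Let $P$ be the one-step transition matrix. Let $u_j(t)$ be the probability that lineages from a uniform node and from the endpoint of a $j$-step walk from it are distinct at time $t$. Then $\kappa=u_1(2T)/N$. Since $P(x,x)=0$ and $P^2(x,x)=1/k$, conditioning on the first jump gives
$$\dot u_1=2(u_2-u_1),\qquad\dot u_2=2(u_3-u_2)-2u_1/k.$$
For $j\le3$, the function $u_j$ varies on $[2T,3T]$ by at most $C\delta_Nu_j(T)$, which is $o(u_1(2T))$ by Lemma 2(a). Integrating the two equations over $[2T,2T+1]$ gives $u_2/u_1\to1$ and $u_3/u_1\to1+1/k$ at time $2T$.

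On a regular graph, $h=N^{-2}\sum_yF_y\,(\xi-P^2\xi)_y$. A donation game has $F=k(bP\xi-c\xi)$. Therefore
$$g^N=k\,\frac{b(u_3-u_1)-cu_2}{u_1}\to b-kc.$$
Up to an additive constant, the game (1) is the donation game with $c=(Dr+Dg)/2$ and $b=1+c$, plus the edge payoff $(Dr-Dg)(\xi_x-\frac12)(\xi_y-\frac12)$.

Take a uniform node, a uniform neighbor of it, and the endpoint of an independent two-step walk from it. Let $u_*$ be the probability that their three lineages are distinct at time $2T$. The product of their three centered strategies has mean $(p-\frac12)^3$ on this event and $(p-\frac12)/4$ otherwise. The extra payoff therefore adds $(ku_*/u_1)(Dr-Dg)(p-\frac12)$ to $g^N$. This proves (8) with $\chi=\lim ku_*/u_1\in[0,k]$.

On the $k$-regular tree with $k\ge3$, and on $\mathbb Z^d$ with $d\ge3$, the three walks avoid each other forever with positive probability. Typical random regular graphs and tori converge locally to these graphs. Meetings after a large fixed time are unlikely, by the first inequality in (23). Hence $\chi>0$.

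On $\mathbb Z^2$, three walks from fixed sites avoid each other up to time $t$ with probability $O((\log t)^{-3})$ [22]. This also bounds the probability on the torus. Since (11) gives $u_1\ge c/\log N$, we obtain $\chi=0$. ∎
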